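\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Bas}{\mathfrak{B}}
\newcommand{\Lst}{\mathfrak{G}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\src}{\mathsf{src}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\EL}{\ensuremath{\mathcal{EL}}\xspace}
\newcommand{\ELlhs}{\ensuremath{\mathcal{EL}_{\mathsf{lhs}}}\xspace}
\newcommand{\ELIlhs}{\ensuremath{\mathcal{ELI}_{\mathsf{lhs}}}\xspace}
\newcommand{\Lite}{DL-Lite$^{\exists}_{\mathcal{R}}$\xspace}
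\newcommand{\Horn}{DL-Lite$^{\exists}_{\mathcal{R},\mathsf{horn}}$\xspace}

\title{Exact Learning of Ontologies with\\ Inverse Roles or Acyclic Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer three questions of Konev, Lutz, Ozaki and Wolter about learning
description logic ontologies with membership and equivalence queries.
(1)~Ontologies in \Lite and \Horn, known to be learnable with polynomially
many queries, are learnable in polynomial time, although subsumption in these
logics is NP-complete. (2)~The polynomial time learnable fragment \ELlhs of
OWL~2~RL ceases to be even polynomial query learnable when inverse roles are
added. (3)~Acyclic \EL ontologies are not polynomial query learnable even if
every counterexample must have the form $A\sqsubseteq C$ or $A\equiv C$. Both
lower bounds are unconditional.
\end{abstract}

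\section{Introduction}

An ontology is usually written by an engineer who knows the logic, on the
basis of answers from an expert who knows the domain. \citet{KLOW18} model
this dialogue in the exact learning framework of \citet{Ang88}. The engineer
may ask whether the target ontology entails a given inclusion (a membership
query). She may also propose an ontology and, unless it is equivalent to the
target, receive an inclusion on which the two disagree (an equivalence query).
A language is polynomial query learnable if queries of polynomial total size
suffice, and polynomial time learnable if the computation between the queries
is polynomial too.

Konev et al.\ prove that two dialects of DL-Lite, called \Lite and \Horn, are
polynomial query learnable. They also prove that \ELlhs, the part of \EL with
atomic right-hand sides, is polynomial time learnable, and that acyclic \EL
ontologies are not polynomial query learnable. Each result comes with an open
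problem, and to our knowledge none of these has been solved since. We solve
all three.

\begin{enumerate}
\item[(a)] \emph{Are \Lite and \Horn polynomial time learnable?} The known
algorithms test subsumption relative to the hypothesis, which is NP-hard in
the presence of inverse roles \citep{KKZ11}. We show that the answer is yes
(Theorems~\ref{thm:horn} and~\ref{thm:lite}). Our learner breaks a
counterexample into small pieces and absorbs all of them. It never finds out
which piece was new, and so it needs no subsumption test.

\item[(b)] \emph{Is \ELIlhs, the extension of \ELlhs with inverse roles,
polynomial time or at least polynomial query learnable?} It is neither
(Theorem~\ref{thm:eli}), although subsumption in \ELIlhs is tractable.

\item[(c)] \emph{Do acyclic \EL ontologies become polynomial time learnable
if queries and counterexamples have the forms $A\sqsubseteq C$ and
$A\equiv C$ used in such ontologies?} The known lower bound needs
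counterexamples with a compound left-hand side. We show that the answer is
no, even if only the counterexamples are restricted
(Theorem~\ref{thm:acyclic}).
\end{enumerate}
In (b) and (c), the total size of the queries needed for a target $\T$ is
$2^{\Omega(|\T|^{1/4})}$ in the worst case, while all counterexamples are of
polynomial size.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:horn}
and~\ref{sec:lite} contain the algorithms and Section~\ref{sec:limits} the
lower bounds. Related work is discussed in Section~\ref{sec:related}.

\section{Preliminaries}\label{sec:prelim}

We recall the logics, the view of concepts as trees, and the learning model,
all as in \citep{KLOW18}. We write $[n]$ for $\{1,\dots,n\}$.

\subsection{Description Logics}

A \emph{role} is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$.
\emph{Concepts} are built from $\top$ and concept names using $C\sqcap D$ and
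$\exists r.C$, for roles $r$. A \emph{TBox} is a finite set of concept
inclusions (CIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$,
and $C\equiv D$ stands for two CIs. The semantics is the standard one. The
size $|\cdot|$ of an expression is its length, with names counting as one
symbol, and the size of a TBox is the total size of its members. A
\emph{basic concept} is a concept name or a concept $\exists r.\top$. We use
the following languages.
\begin{itemize}
\item \Horn has RIs and CIs $B_1\sqcap\dots\sqcap B_k\sqsubseteq C$, where
$k\geq1$, the $B_i$ are basic and $C$ is any concept. \Lite requires $k=1$.
\item \ELIlhs has CIs $C\sqsubseteq A$, where $C$ is any concept and $A$ is a
concept name.
\item \EL has all CIs without inverse roles, and \ELlhs has those CIs that
belong to both \EL and \ELIlhs.
\end{itemize}
A \emph{terminological axiom} has the form $A\sqsubseteq C$ or $A\equiv C$,
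for a concept name $A$ and an \EL concept $C$. An \emph{acyclic \EL TBox}
consists of terminological axioms with distinct left-hand sides such that no
name depends on itself, directly or indirectly.

\subsection{Tree Representation and Canonical Models}

We identify a concept $C$ with a finite rooted tree. Each node $v$ carries a
set $l(v)$ of concept names, and the edge from $v$ to a child $w$ carries a
role $l(v,w)$. We put $l(w,v)=l(v,w)^-$. The tree can also be read as an
interpretation. Two standard facts are used throughout
\citep[Section~2.2]{KLOW18}.

First, $d\in C^\I$ iff some homomorphism from the tree of $C$ to $\I$ sends
the root to $d$. Second, let $\T$ be a set of CIs. Start from the tree of $C$
and, in a fair order, repair each violation of a CI by attaching a copy of
its right-hand side at the offending element. The limit $\I_{C,\T}$ is the
\emph{canonical model}. It satisfies $\T$, and $\T\models C\sqsubseteq D$ iff
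its root satisfies $D$. For \ELIlhs the construction only adds concept names
to existing nodes. For \EL it yields a tree in which all edges point away
from the root.

\subsection{Exact Learning}

Given a language, the \emph{examples} are its inclusions and the
\emph{hypotheses} are its TBoxes. The learner knows the signature $\Sigma$ of
the target $\T$, and all examples and hypotheses are over $\Sigma$. A
\emph{membership query} asks whether $\T\models\alpha$ for an example
$\alpha$. An \emph{equivalence query} submits a hypothesis $\Hy$. Unless
$\Hy\equiv\T$, the oracle returns a \emph{counterexample} of its choice, that
is, an example entailed by exactly one of $\Hy$ and $\T$. A learning
algorithm is deterministic and must halt with a TBox equivalent to $\T$.

The language is \emph{polynomial time learnable} if, for some learning
algorithm, the time used up to any moment is polynomial in $|\T|$ and the
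size of the largest counterexample received up to that moment.
\emph{Polynomial query learnability} is defined in the same way, with the
total size of the queries in place of time. We use one known algorithm as a
subroutine.

\begin{theorem}[\citealp{FP93}]\label{thm:fp}
There is an algorithm that, given the set of variables, identifies any
propositional Horn formula $\varphi$ up to equivalence in time polynomial in
$|\varphi|$ and the number of variables. It asks whether $\varphi$ entails
given Horn clauses, and it poses equivalence queries with Horn formulas, to
which the counterexamples are Horn clauses.
\end{theorem}

\section{Learning \Horn TBoxes}\label{sec:horn}

We show that \Horn is polynomial time learnable. Fix a target $\T$ of size
$n$, and let $\Bas$ be the set of basic concepts over $\Sigma$. We identify a
subset of $\Bas$ with its conjunction. Write $r\preceq s$ if
$\T\models r\sqsubseteq s$, and $r\approx s$ if $r\preceq s\preceq r$. Put
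\[
\Hy_{role}=\{r\sqsubseteq s\mid r\preceq s\},\qquad
\cl(X)=\{B\in\Bas\mid\T\models X\sqsubseteq B\}\quad(X\subseteq\Bas),
\]
and call $X$ \emph{closed} if $\cl(X)=X$. Both $\Hy_{role}$ and $\cl(X)$ can
be computed with membership queries. No query with an empty left-hand side is
ever needed, since $\T$ holds in the one-element interpretation in which all
names are empty.

For the analysis we replace $\T$ by an equivalent TBox. We split conjunctions
so that every CI has the form $L\sqsubseteq A$ or $L\sqsubseteq\exists r.D$
with $L\subseteq\Bas$, and we add the tautology
$\exists r.\top\sqsubseteq\exists r.\top$ for every role $r$ over $\Sigma$.
There are now $O(n)$ CIs, each of size $O(n)$.

From here on, node labels of trees are subsets of $\Bas$. For a CI
$\beta=(L_\beta\sqsubseteq\exists r.D)$ of $\T$, the \emph{block} $E_\beta$
is the tree of $\exists r.D$ in which each non-root node $v$ is relabelled
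with
\[
\cl\bigl(l(v)\cup\{\exists\, l(v,w).\top\mid w\text{ adjacent to }v\}\bigr).
\]
The non-root nodes form the \emph{interior} of the block, and the only child
of the root is its \emph{entry}.

Call $X\subseteq\Bas$ \emph{stable} if $L\subseteq X$ implies
$\cl(L)\subseteq X$ for every left-hand side $L$ of a CI in $\T$. Closed sets
are stable. For stable $X$ we build a possibly infinite tree $\U_X$. Begin
with a root labelled $X$. To every node $d$, including those created on the
way, attach one copy of $E_\beta$ for each $\beta$ with
$L_\beta\subseteq l(d)$, by identifying the root of the copy with $d$. The
blocks attached to the root of $\U_X$ are its \emph{root blocks}. Note that
the subtree rooted at the entry of a copy of $E_\beta$ depends only on
$\beta$. So for $Y\subseteq X$ we may regard $\U_Y$ as a part of $\U_X$ with
a smaller root label. We read $\U_X$ as an interpretation in which $d$
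satisfies a concept name $A$ iff $A\in l(d)$, and $(d,e)$ belongs to a role
$s$ iff $d,e$ are adjacent and $l(d,e)\preceq s$.

The learner stores inclusions in the following form.

\begin{definition}
A \emph{pattern} is a finite tree $F$ that has at least one edge and whose
root label $X_F$ is closed. It stands for the CI
$\gamma_F=(X_F\sqsubseteq C_F)$, where $C_F$ is the concept described by $F$.
It is \emph{valid} if $\T\models\gamma_F$.

A \emph{homomorphism} $h$ between trees maps the root to the root and
adjacent nodes $v,w$ to adjacent nodes with $l(h(v),h(w))\preceq l(v,w)$, and
it satisfies $l(v)\subseteq l(h(v))$ for all non-root $v$. A \emph{match} of
$F$ is a homomorphism from $F$ to $\U_{X_F}$. A pattern $G$ \emph{refines}
$F$ if $X_G\subseteq X_F$ and there is a homomorphism from $F$ to $G$.
\end{definition}

If $G$ refines $F$ via $g$, then $\Hy_{role}\cup\{\gamma_G\}\models\gamma_F$,
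and every match $h$ of $G$ gives a match $h\circ g$ of $F$.

\begin{lemma}\label{lem:universal}
Every stable set is closed. A pattern is valid iff it has a match.
\end{lemma}
\begin{proof}
Let $X$ be stable. We claim that each node $d$ of $\U_X$ satisfies exactly
the basic concepts in $l(d)$. This is clear for concept names. If
$\exists s.\top\in l(d)$, the block of the tautology for $s$ supplies a
witness. Conversely, let $l(d,e)=r\preceq s$. If $e$ is the entry of a copy
of $E_\beta$ attached to $d$, then
$\exists s.\top\in\cl(L_\beta)\subseteq l(d)$, since all labels are stable.
Otherwise the edge belongs to the block that has $d$ in its interior. Then
$l(d)$ is closed and contains $\exists r.\top$, so it contains
$\exists s.\top$.

It follows that $\U_X\models\T$. The CIs $L\sqsubseteq A$ hold by stability,
the other CIs hold because of the attached blocks, and the RIs hold because
$\preceq$ is transitive. As the root satisfies exactly the basic concepts in
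$X$, the set $X$ is closed. If $F$ is valid, then the root of $\U_{X_F}$
satisfies $C_F$, and by the claim this yields a match.

Conversely, let $F$ have a match, and let $d$ satisfy $X_F$ in a model $\I$
of $\T$. Proceeding block by block, we can map $\U_{X_F}$ to $\I$ so that the
root goes to $d$, roles are preserved, and every node goes to an element that
satisfies its label. Composing with the match gives $d\in C_F^\I$.
\end{proof}

By Lemma~\ref{lem:universal}, the closed sets are exactly the models of the
following Horn formula over the variables $\Bas$, which has polynomial size:
\[
\varphi_\T=\{L\to B\mid L\text{ is the left-hand side of a CI in }\T,\
B\in\cl(L)\}.
\]
Hence $\varphi_\T\models X\to B$ iff $B\in\cl(X)$. This part of $\T$ will be
learned by Theorem~\ref{thm:fp}. For the rest we use three steps on patterns,
which are variants of the saturation and merging steps of \citet{KLOW18}.
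\begin{enumerate}
\item Add a new basic concept to the label of a non-root node.
\item Replace the role $r$ on an edge by a role $s$ with $s\preceq r$ and
$s\not\approx r$.
\item Choose distinct neighbours $u,w$ of a node $v$ with $l(u)=l(w)$ and
$l(v,u)\approx l(v,w)$. Identify $u$ with $w$, keeping one of the two edges
to $v$.
\end{enumerate}
Each step produces a pattern with the same root label, which refines the old
one via a surjective homomorphism. A valid pattern is \emph{tight} if no step
produces a valid pattern. To \emph{tighten} a valid pattern, apply steps that
preserve validity for as long as possible. Each candidate step is tested by
one membership query. On a pattern with $m$ nodes, Step~3 is applied fewer
than $m$ times, and Steps~1 and~2 are applied $O(m|\Sigma|)$ times in a row.
So tightening takes polynomial time.

\begin{lemma}\label{lem:tight}
Every match $h$ of a tight pattern is injective. Moreover, $l(h(v))=l(v)$ for
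all nodes $v$, and $l(h(v),h(w))\approx l(v,w)$ for all adjacent $v,w$.
\end{lemma}
\begin{proof}
The root labels agree by definition. If one of the other equalities or
equivalences failed, then $h$ would still be a match after a suitable
application of Step~1 or~2, contrary to tightness. If $h(u)=h(w)$ for
distinct neighbours $u,w$ of a node $v$, then Step~3 therefore applies to
them, and $h$ induces a match of the result. This is again impossible. Thus
$h$ maps simple paths to walks that never immediately reverse an edge. In a
tree such walks are simple paths, so $h$ is injective.
\end{proof}

A tight pattern may still be large, because its matches can run through many
blocks. We want patterns that stem from a single CI of the target.

\begin{definition}
A pattern $F$ is \emph{prime} if it is tight and every match of $F$ maps all
non-root nodes into the interior of a single root block. If that block is a
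copy of $E_\beta$, then $\beta$ is a \emph{source} of $F$. The set of all
sources of $F$, taken over all matches, is denoted $\src(F)$.
\end{definition}

A prime pattern has at least one source. By injectivity it has $O(n)$ nodes,
and its root has exactly one child. The next lemma is based on the
decomposition step of \citet{KLOW18}. That step splits an inclusion in two
and uses a subsumption test to decide which half to keep. We keep both.

\begin{lemma}\label{lem:decompose}
Given a valid pattern $F$, one can compute in polynomial time, using
membership queries, prime patterns $F_1,\dots,F_k$ such that
$\Hy_{role}\cup\{\gamma_{F_1},\dots,\gamma_{F_k}\}\models\gamma_F$.
\end{lemma}
\begin{proof}
Let $G$ be tight and let $w$ be a child of $v$ in $G$. Let $G^+$ be the tree
with root $v$ that consists of $v$, $w$ and the descendants of $w$. It is a
pattern, since $l(v)$ is closed by Lemma~\ref{lem:tight}. Let $G^-$ be $G$
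without $w$ and its descendants. We say that $G$ can be \emph{cut} at $(v,w)$
if $G^+$ is valid and $G^-$ has an edge. In that case $G^-$ is valid too, and
$\{\gamma_{G^-},\gamma_{G^+}\}\models\gamma_G$.

Starting from $F$, tighten every pattern and replace any pattern that can be
cut by its two parts. Repeat this until all patterns are tight and none can
be cut. The total number of edges never grows and every pattern has an edge,
so there are fewer cuts than edges in $F$.

It remains to show that a tight pattern $G$ that cannot be cut is prime. Its
root has only one child, as otherwise $G$ could be cut at any edge leaving
the root. Let $h$ be a match. It sends this child to the entry of a root
block $E$. Suppose that some non-root node $w$ is mapped outside the interior
of $E$. Choose $w$ of least depth and let $v$ be its parent. Then $v$ is not
the root and $h(v)$ is in the interior of $E$. By injectivity $h(w)$ is not
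the root. So $h(w)$ is the entry of a copy of some $E_\beta$ attached to
$h(v)$, and
\begin{equation}\label{eq:cut}
L_\beta\subseteq l(h(v))=l(v).
\end{equation}
Again by injectivity, all descendants of $w$ are mapped to descendants of
$h(w)$. By \eqref{eq:cut}, $\U_{l(v)}$ has a root block $E_\beta$, with the
same subtree at its entry. Hence $G^+$ has a match and $G$ can be cut at
$(v,w)$, a contradiction.
\end{proof}

Since all pieces are kept, we need a way to combine them. Let $F$ and $G$ be
prime, and let $r_F$ and $r_G$ be the roles on the edges that leave their
roots. For a role $s$ with $s\preceq r_F$ and $s\preceq r_G$, the \emph{join}
of $F$ and $G$ along $s$ is defined as follows. Identify the two roots and
label the result with the closed set $X_F\cap X_G$. Identify the two children
of the roots and take the union of their labels. Label the edge between these
two nodes with $s$. Intersecting left-hand sides in this way goes back to
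\citet{AFP92}.

\begin{example}
Let $\T=\{A\sqsubseteq\exists r.B,\ B\sqsubseteq\exists r.B\}$ and
$Y=\{B,\exists r.\top,\exists r^-.\top\}$. Tightening turns the
counterexample $A\sqsubseteq\exists r.\exists r.\exists r^-.\exists r.\top$
into an $r$-path with labels $\cl(\{A\}),Y,Y$. One cut gives two prime
patterns, which stand for $\cl(\{A\})\sqsubseteq\exists r.Y$ and
$Y\sqsubseteq\exists r.Y$. The second has the needless premise
$\exists r^-.\top$. A later counterexample $B\sqsubseteq\exists r.B$ yields a
prime pattern whose join with the second one removes this premise.
\end{example}

\begin{lemma}\label{lem:join}
Let $F$ and $G$ be prime.
\begin{enumerate}
\item If $\src(F)\cap\src(G)\neq\emptyset$, then some join of $F$ and $G$ is
valid.
\item If $G'$ results from tightening a valid join of $F$ and $G$, then $G'$
is prime, $G'$ refines $F$ and $G$, and
$\src(G')\subseteq\src(F)\cap\src(G)$.
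\end{enumerate}
\end{lemma}
\begin{proof}
For Point~1, let $\beta=(L_\beta\sqsubseteq\exists s.D)$ be a common source.
Then $L_\beta\subseteq X_F\cap X_G$, $s\preceq r_F$ and $s\preceq r_G$. The
two matches into $E_\beta$ both send the child of the root to the entry, so
they combine to a match of the join along $s$.

For Point~2, let $f:F\to G'$ and $g:G\to G'$ be the natural homomorphisms.
They show that $G'$ refines $F$ and $G$. They send the children of the two
roots to the same node, and every non-root node of $G'$ is the image of a
non-root node under $f$ or $g$. Let $h$ be a match of $G'$. Then $h\circ f$
and $h\circ g$ are matches of $F$ and $G$, so each sends all non-root nodes
into the interior of one root block. The two interiors share a node, so the
blocks coincide. Thus $h$ maps all non-root nodes of $G'$ into the interior
of this block, and its CI is a source of both $F$ and $G$.
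\end{proof}

Algorithm~\ref{alg:horn} maintains a list $\Lst$ of prime patterns and
simulates one run of the learner of Theorem~\ref{thm:fp} on the target
$\varphi_\T$. To \emph{advance} this learner means to run it until it
proposes, or outputs, a formula $\Hy_{prop}$ that is entailed by
$\varphi_\T$. Meanwhile its membership queries are answered using $\cl$, and
any proposed clause that $\varphi_\T$ does not entail is handed back as a
counterexample. We also read $\Hy_{prop}$ as a set of CIs.

\begin{algorithm}[t]
\caption{Learning \Horn TBoxes in polynomial time}\label{alg:horn}
\begin{algorithmic}[1]
\State Compute $\Hy_{role}$, let $\Lst$ be empty, and advance the Horn
learner to obtain $\Hy_{prop}$
\While{$\Hy=\Hy_{role}\cup\Hy_{prop}\cup\{\gamma_G\mid G\in\Lst\}$ is not
equivalent to $\T$}
  \State Let $X\sqsubseteq C$ be the counterexample
  \If{$\Hy_{prop}$ does not propositionally entail $X\to B$ for some
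  $B\in\cl(X)$}
    \State Give $X\to B$ to the Horn learner as a counterexample and advance it
  \Else
    \State Let $F$ be the tree of $C$ with root label $\cl(X)$
    \State Compute prime patterns $F_1,\dots,F_k$ from $F$ by
    Lemma~\ref{lem:decompose}
    \For{$i=1,\dots,k$}
      \If{some $G\in\Lst$ has a valid join with $F_i$}
        \State Replace one such $G$ by the result of tightening that join
      \Else
        \State Append $F_i$ to $\Lst$
      \EndIf
    \EndFor
  \EndIf
\EndWhile
\State \textbf{return} $\Hy$
\end{algorithmic}
\end{algorithm}

\subsection*{Polynomial Time Bound on the Algorithm}

At all times $\T\models\Hy$ and $\Hy_{role}\subseteq\Hy$. So every
counterexample is a CI $X\sqsubseteq C$ entailed by $\T$ and not by $\Hy$.
Call an iteration of the while loop a \emph{pattern round} if the test in
Line~4 fails. In such a round $\Hy\models X\sqsubseteq\cl(X)$. Hence $C$ is
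not a conjunction of concept names, and $F$ is a valid pattern. By
Lemmas~\ref{lem:decompose} and~\ref{lem:join}, all members of $\Lst$ are
prime.

\begin{lemma}\label{lem:length}
The list $\Lst$ always has $O(n)$ members.
\end{lemma}
\begin{proof}
The sets $\src(G)$ for $G\in\Lst$ are non-empty sets of CIs of $\T$, so it
suffices to see that they are pairwise disjoint. Appending preserves this by
Point~1 of Lemma~\ref{lem:join}, and replacing preserves it by Point~2.
\end{proof}

Let the \emph{weight} $\wt(G)$ be the number of nodes of $G$ plus
$|\Bas\setminus X_G|$. For prime $G$ it is $O(n)$.

\begin{lemma}\label{lem:weight}
Let $G$ and $G'$ be prime and let $G'$ refine $G$. Then
$\wt(G')\geq\wt(G)$. If the weights are equal, then $G$ also refines $G'$.
\end{lemma}
\begin{proof}
Take a homomorphism $g:G\to G'$ and a match $h$ of $G'$. By
Lemma~\ref{lem:tight} the match $h\circ g$ is injective, and hence so is $g$.
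Together with $X_{G'}\subseteq X_G$ this gives the inequality. For non-root
$v$ the same lemma gives $l(v)\subseteq l(g(v))\subseteq l(h(g(v)))=l(v)$. In
the same way, $g$ preserves roles up to $\approx$. If the weights are equal,
then $X_{G'}=X_G$ and $g$ is bijective. As both patterns are trees, $g$ is
then bijective on edges too, and $g^{-1}$ is a homomorphism.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:horn}
\Horn TBoxes are polynomial time learnable with membership and equivalence
queries.
\end{theorem}
\begin{proof}
During a pattern round $\Hy_{prop}$ is unchanged, and members of $\Lst$ are
replaced only by refinements. So at the end of the round $\Hy$ entails every
$\gamma_{F_i}$, hence $\gamma_F$, and hence $X\sqsubseteq C$. It did not
entail $X\sqsubseteq C$ before. Therefore a pattern was appended, or some $G$
was replaced by a $G'$ that $G$ does not refine. By Lemma~\ref{lem:weight},
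$\sum_{G\in\Lst}\wt(G)$ has strictly increased. By Lemma~\ref{lem:length}
this sum is $O(n^2)$, so there are $O(n^2)$ pattern rounds. Each takes time
polynomial in $n$ and the size of its counterexample.

Every other round gives a correct counterexample to the Horn learner. By
Theorem~\ref{thm:fp}, the number of these rounds and the total time of the
simulation are polynomial in $n$. The test in Line~4 is propositional Horn
entailment and takes polynomial time. Finally, the algorithm stops only when
$\Hy\equiv\T$.
\end{proof}

\section{Learning \Lite TBoxes}\label{sec:lite}

Theorem~\ref{thm:horn} does not directly cover \Lite, because there the
learner may not use conjunctions on the left-hand sides of queries and
hypotheses. A small change to the algorithm avoids them.

\begin{theorem}\label{thm:lite}
\Lite TBoxes are polynomial time learnable with membership and equivalence
queries.
\end{theorem}
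\begin{proof}
Let $\Hy_{prop}$ be the set of all entailed CIs between two basic concepts.
It is computed at the start, and every round is then a pattern round. We use
only patterns $F$ with $X_F=\cl(\{B\})$ for some $B\in\Bas$, and we write
$\gamma_F$ as $B\sqsubseteq C_F$ in queries and hypotheses. The two forms are
equivalent given $\Hy_{prop}$. The initial pattern of a round is of this
kind, and tightening keeps the root label. Cuts and joins need to be adapted.

In a cut at $(v,w)$, the tree $G^+$ now receives a root label $\cl(\{B\})$
with $B\in l(v)$, and we try all such $B$. The two parts still entail
$\gamma_G$. The proof of Lemma~\ref{lem:decompose} still applies: at the root
we can use $X_G$ itself, and the set $L_\beta$ in \eqref{eq:cut} is now a
singleton $\{B\}$, so that $E_\beta$ is a root block of $\U_{\cl(\{B\})}$.

Joins are tried only for patterns with equal root labels. The proof of
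Lemma~\ref{lem:length} then applies to each of the $O(n)$ root labels
separately. So $\Lst$ has $O(n^2)$ members, and the argument for
Theorem~\ref{thm:horn} bounds the number of rounds by $O(n^3)$.
\end{proof}

\section{Limits of Polynomial Learnability}\label{sec:limits}

We now prove the two lower bounds. In both, the oracle answers according to a
fixed set $\Phi$ of examples. On any one small example almost all targets
agree with $\Phi$, yet no small hypothesis agrees with $\Phi$ on all small
examples. This is the method of approximate fingerprints and certificates
\citep{Ang90,HPRW96}. As \citet{KLOW18} stress, the counterexamples must be
bounded independently of the hypothesis, since large counterexamples entitle
the learner to large queries.

Say that a TBox \emph{deviates} on an example $\alpha$ if it entails $\alpha$
although $\alpha\notin\Phi$, or fails to entail $\alpha$ although
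$\alpha\in\Phi$.

\begin{lemma}\label{lem:adversary}
Let $(\T_\theta)$ be a finite family of hypotheses that have the same
signature and size at most $b$, and let $\theta$ be uniformly random. Suppose
that
\begin{enumerate}
\item for every example $\alpha$, the probability that $\T_\theta$ deviates
on $\alpha$ is at most $\delta|\alpha|^2$;
\item every hypothesis $\Hy$ of size at most $b$ deviates on an example
$\alpha_\Hy$ of size at most $\kappa$;
\item $\delta\,(b^2+(b+2)\kappa^2)<1$.
\end{enumerate}
Then every learning algorithm has a run on some target $\T_\theta$ in which
the total size of the queries exceeds $b$ while all counterexamples so far
are of the form $\alpha_\Hy$.
\end{lemma}
\begin{proof}
As long as the total size is at most $b$, answer membership queries according
to $\Phi$, and answer an equivalence query $\Hy$ with $\alpha_\Hy$. At most
$b+1$ distinct hypotheses occur, as only the empty one has size $0$. So the
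squared sizes of the distinct examples used sum to at most
$b^2+(b+1)\kappa^2$. By Points~1 and~3, some $\T_\theta$ deviates on none of
them, and some $\T_{\theta'}$ deviates neither on them nor on
$\alpha_{\T_\theta}$. All answers are correct for both targets, and the two
disagree on $\alpha_{\T_\theta}$. An algorithm that learns both must
therefore pose a further query.
\end{proof}

\subsection{\ELIlhs TBoxes}

The lower bound of \citet{KLOW18} hides a word $\sigma$ by means of two
concept names that both imply a path spelling $\sigma$. In \ELIlhs nothing
can imply the existence of new elements. Instead we use zigzag paths, which
can be folded onto a small tree in two different ways.

Let $S$ be the tree with nodes $a_0,a_1,a_2,b_0,b_1,b_2$, root $a_0$, and
$r$-edges
\[
(a_0,b_0),\ (a_0,b_1),\ (a_0,b_2),\ (a_1,b_0),\ (a_2,b_0),
\]
where $a_i$ is labelled $A_i$ and $b_i$ is labelled $B_i$. Obtain $P$ from
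$S$ by labelling every $a_i$ with all of $A_0,A_1,A_2$. Obtain $Q$ from $S$
by labelling every $b_i$ with all of $B_0,B_1,B_2$. We regard $S$, $P$ and
$Q$ as concepts.

Fix $n\geq2$. Let $W$ be the set of words
$w_0\dots w_{n+1}\in\{0,1,2\}^{n+2}$ with $w_0=w_1=0$ and $w_{i+2}\neq w_i$
for all $i<n$. Thus $|W|=2^n$. For $w\in W$, let $Z_w$ be the path
\[
A_{w_0}\sqcap\exists r.\bigl(B_{w_1}\sqcap\exists r^-.(A_{w_2}\sqcap
\exists r.(B_{w_3}\sqcap\cdots))\bigr)
\]
with nodes $z_0,\dots,z_{n+1}$. Let $\T_{spread}$ consist of the CIs
\[
\exists r.\exists r^-.(A_i\sqcap A_j)\sqsubseteq A_k,\qquad
\exists r^-.\exists r.(B_i\sqcap B_j)\sqsubseteq B_k
\qquad(i,j,k\in\{0,1,2\},\ i\neq j).
\]
These CIs ensure that $P$ and $Q$ are the only ways in which a small tree can
satisfy $S\sqcap Z_w$ for many $w$.

\begin{lemma}\label{lem:fold}
Let $\I$ be the tree of a concept. If $\I$ has $m$ nodes and is a model of
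$\T_{spread}$, then $(S\sqcap Z_w)^\I=P^\I\cup Q^\I$ for all but at most
$m^2$ words $w\in W$.
\end{lemma}
\begin{proof}
Map $Z_w$ to $P$ by sending $z_i$ to $a_0$ for even $i$ and to $b_{w_i}$ for
odd $i$. Map $Z_w$ to $Q$ by sending $z_i$ to $a_{w_i}$ for even $i$ and to
$b_0$ for odd $i$. As $P$ and $Q$ also imply $S$, the inclusion $\supseteq$
holds for every $w$.

Now let $d\in S^\I\setminus(P^\I\cup Q^\I)$. It suffices to show that
$d\in Z_w^\I$ for at most $m$ words $w$. Consider the walks from $d$ whose
steps alternate between $r$ and $r^-$, starting with $r$. Let $D_0$ and $D_1$
be the sets of elements reached after an even and an odd number of steps,
respectively. If an element of $D_0$ satisfied two of the names $A_i$, then
by $\T_{spread}$ all elements of $D_0$ would satisfy all three. A
homomorphism witnessing $d\in S^\I$ would then witness $d\in P^\I$. So each
element of $D_0$ satisfies at most one $A_i$. Likewise, since
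$d\notin Q^\I$, each element of $D_1$ satisfies at most one $B_i$.

If $d\in Z_w^\I$, then the image of $Z_w$ is such a walk
$d=d_0,\dots,d_{n+1}$, and this walk determines $w$. From $w_{i+2}\neq w_i$
we get $d_{i+2}\neq d_i$. As $\I$ is a tree, the walk is the unique simple
path from $d$ to $d_{n+1}$. So $w$ is determined by $d_{n+1}$.
\end{proof}

This suggests the target axiom
$\bigsqcap_j\exists s_j.(S\sqcap Z_w)\sqsubseteq M$, whose consequences
include one CI for each of the exponentially many ways of choosing $P$ or $Q$
for every $j$. That is not yet enough. A hypothesis can entail all these CIs
by using a much longer zigzag path in place of $Z_w$, and refuting that axiom
takes a large counterexample. We therefore combine the folding with a random
monotone DNF, in the spirit of \citet{Ang90}.

Let $N=2n^2$, and split $[N]$ into $n$ \emph{groups} of size $2n$. Take role
names $s_1,\dots,s_N$ and concept names $M$ and $Y_{j,k}$, for
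$0\leq j\leq N$ and $0\leq k\leq n^2$. Let $\T_0$ consist of $\T_{spread}$
and
\begin{align*}
\exists s_i.Q\sqcap\exists s_j.Q&\sqsubseteq Y_{0,0}
 &&(i\neq j\text{ in the same group}),\\
Y_{j-1,k}&\sqsubseteq Y_{j,k}&&(j\geq1),\\
Y_{j-1,k-1}\sqcap\exists s_j.P&\sqsubseteq Y_{j,k}&&(j,k\geq1),\\
Y_{N,n^2}&\sqsubseteq M.
\end{align*}
Thus two occurrences of $Q$ in one group start a counter, which derives $M$
if $\exists s_j.P$ holds for at least $n^2$ indices $j$. For $\theta=(w,f)$
with $w\in W$ and $f:[n]\times[n]\to[N]$, the target $\T_\theta$ consists of
$\T_0$ and the $n$ CIs
\begin{equation}\label{eq:hidden}
\bigsqcap_{j\in[N]}\exists s_j.(S\sqcap Z_w)\ \sqcap\
\bigsqcap_{k\in[n]}\exists s_{f(t,k)}.P\ \sqsubseteq\ M\qquad(t\in[n]).
\end{equation}
It is an \ELIlhs TBox of size $O(n^4)$.

For a concept $C$, let $O(C)=\{j\mid\T_0\models C\sqsubseteq\exists s_j.P\}$.
Call $C$ \emph{covered} if $\T_0\models C\sqsubseteq\exists s_j.Q$ for all
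$j\in[N]\setminus O(C)$, and \emph{full} if in addition $|O(C)|\geq N-n$. Let
$\Phi$ consist of all CIs $C\sqsubseteq A$ entailed by $\T_0$ and all CIs
$C\sqsubseteq M$ with $C$ full. We first deal with membership queries.

\begin{lemma}\label{lem:eli-mq}
For every \ELIlhs CI $C\sqsubseteq A$, the probability that $\T_\theta$
deviates on it is at most $(|C|^2+n)\,2^{-n}$.
\end{lemma}
\begin{proof}
Let $\I=\I_{C,\T_0}$, a tree with at most $|C|$ nodes. Since $M$ occurs on no
left-hand side, $\I_{C,\T_\theta}$ arises from $\I$ by adding $M$ wherever a
left-hand side of \eqref{eq:hidden} holds. So no target deviates unless $A=M$
and $\T_0\not\models C\sqsubseteq M$, which we now assume.

By Lemma~\ref{lem:fold}, $(S\sqcap Z_w)^\I=P^\I\cup Q^\I$ except with
probability at most $|C|^2\,2^{-n}$. Fix a $w$ for which equality holds. Then
$\T_\theta\models C\sqsubseteq M$ iff $C$ is covered and some $t\in[n]$ is
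\emph{good}, meaning that $f(t,k)\in O(C)$ for all $k$. If $C$ is not
covered, there is no deviation. If $C$ is covered, there are three cases.
\begin{itemize}
\item $|O(C)|\geq N-n$. The CI is in $\Phi$. Each $t$ is good with
probability at least $1-n\cdot n/N=1/2$, independently of the others. So the
probability of deviation is at most $2^{-n}$.
\item $n^2\leq|O(C)|<N-n$. More than $n$ indices lie outside $O(C)$, so two
of them lie in the same group. The counter gives
$\T_0\models C\sqsubseteq M$, which we excluded.
\item $|O(C)|<n^2$. The CI is not in $\Phi$. Each $t$ is good with
probability at most $2^{-n}$. So the probability of deviation is at most
$n2^{-n}$.\qedhere
\end{itemize}
\end{proof}

Next we show how to answer equivalence queries.

\begin{lemma}\label{lem:eli-eq}
Every \ELIlhs TBox $\Hy$ with fewer than $2^n$ CIs deviates on an \ELIlhs CI
of size $O(n^2)$.
\end{lemma}
\begin{proof}
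For $U\subseteq[N]$ let
\[
K_U=\bigsqcap_{j\in U}\exists s_j.Q\ \sqcap
\bigsqcap_{j\in[N]\setminus U}\exists s_j.P,
\]
and let $\I_U$ be its tree. These trees have the same nodes and edges: an
unlabelled root $\rho$, and $N$ \emph{branches} of six nodes each. Each
$\I_U$ satisfies $\T_{spread}$, and the other CIs of $\T_0$ can only add
names $Y_{j,k}$ and $M$ at $\rho$. Hence $K_U$ is covered,
$O(K_U)=[N]\setminus U$, and $Y_{j,k}$ is derived only if $k\leq N-|U|$. Call
$U$ a \emph{transversal} if it contains exactly one index of each group. We
obtain:
\begin{enumerate}
\item[(i)] if $U$ is a transversal, then $\I_U\models\T_0$ and
$(K_U\sqsubseteq M)\in\Phi$;
\item[(ii)] if $|U|>n^2$, then $(K_U\sqsubseteq M)\notin\Phi$.
\end{enumerate}
We distinguish three cases.

\emph{Case 1: $\I_U\models\Hy$ for some transversal $U$.} Then
$\Hy\not\models K_U\sqsubseteq M$, and $\Hy$ deviates on this CI by~(i).

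\emph{Case 2: for some transversal $U$, a CI $C\sqsubseteq A$ of $\Hy$ is
violated at a node $d$ of $\I_U$, where $(d,A)\neq(\rho,M)$.} Let $K$ be the
concept obtained by making $d$ the root of $\I_U$. Then
$\Hy\models K\sqsubseteq A$. By~(i), $\T_0\not\models K\sqsubseteq A$. If
$A=M$, then $d\neq\rho$, so $d$ has no $s_j$-successors and $K$ is not full.
Thus $\Hy$ deviates on $K\sqsubseteq A$.

\emph{Case 3: neither applies.} Then for each of the $(2n)^n$ transversals
$U$, some CI $C\sqsubseteq M$ of $\Hy$ has $\rho\in C^{\I_U}$. So one such CI
serves a family $\mathcal{F}$ of more than $n^n$ transversals. Let
$U^*=\bigcup\mathcal{F}$, and let $u_i$ be the number of its elements in the
$i$-th group. By the inequality of arithmetic and geometric means,
\[
n^n<|\mathcal{F}|\leq u_1\cdots u_n\leq(|U^*|/n)^n.
\]
So $|U^*|>n^2$. By~(ii) it remains to show $\rho\in C^{\I_{U^*}}$, for then
$\Hy$ deviates on $K_{U^*}\sqsubseteq M$.

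For each $j$ choose $U_j\in\mathcal{F}$ such that $j\in U_j$ iff $j\in U^*$,
and a root-preserving homomorphism $h_j$ from $C$ to $\I_{U_j}$. Branch $j$
carries the same labels in $\I_{U_j}$ and in $\I_{U^*}$. In all these trees,
an $s_j$-step leads from $\rho$ into branch $j$, an $s_j^-$-step leads back
to $\rho$, and $r$- and $r^-$-steps stay within a branch. So the roles on the
path from the root of $C$ to a node $v$ determine whether $v$ is mapped to
$\rho$ and, if not, to which branch. In particular, this is the same for all
$h_j$. Put $h(v)=\rho$ if $v$ is mapped to $\rho$, in which case $v$ is
unlabelled. Put $h(v)=h_j(v)$ if $v$ is mapped to branch $j$. Then $h$
preserves labels, and on the two ends of any edge it agrees with a single
$h_j$. So $h$ is a homomorphism from $C$ to $\I_{U^*}$.
\end{proof}

\begin{theorem}\label{thm:eli}
\ELIlhs TBoxes are not polynomial query learnable with membership and
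equivalence queries. For all large $n$, every learning algorithm can be
forced to pose queries of total size greater than $2^{n/3}$ on a target of
size $O(n^4)$, using counterexamples of size $O(n^2)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:adversary} with $b=2^{n/3}$, $\delta=(n+1)2^{-n}$ and
$\kappa=O(n^2)$. Points~1 and~2 follow from Lemmas~\ref{lem:eli-mq}
and~\ref{lem:eli-eq}. Point~3 and the bound $|\T_\theta|\leq b$ hold for
large $n$.
\end{proof}

\subsection{Acyclic \EL TBoxes}

In this subsection the examples are all \EL inclusions and equivalences, and
the hypotheses are all \EL TBoxes. The oracle, however, will return only
terminological axioms. From \citet{KLOW18} we take the device of concealing a
word beneath a complete binary tree. Their counterexamples say that a
conjunction of names implies a name $A$. Ours must be equivalences, so $A$
has to imply all these names, and the hypothesis can then use them as
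intermediate conclusions. We arrange the names as the points of an affine
plane, so that every such conclusion needs many premises.

Let $p\geq7$ be prime, let $V=\mathbb{F}_p^2$, and let $\Lambda$ be the set
of the $p^2+p$ lines in $V$. Each line has $p$ points, each point lies on
$p+1$ lines, and two distinct lines share at most one point. A set
$K\subseteq V$ is \emph{blocking} if it meets every line. Let
\[
\T_{bin}=\{X_i\sqsubseteq\exists r.X_{i+1}\sqcap\exists s.X_{i+1}\mid
0\leq i<p\}.
\]
For $\sigma=t_1\dots t_p\in\{r,s\}^p$, write $\exists\sigma.C$ for
$\exists t_1.\cdots\exists t_p.C$. The target $\T_\sigma$ consists of
$\T_{bin}$ and
\[
E_v\equiv X_0\sqcap\bigsqcap_{\ell\ni v}\exists\sigma.M_\ell\quad(v\in V),
\qquad
A\equiv X_0\sqcap\bigsqcap_{\ell\in\Lambda}\exists\sigma.M_\ell,
\]
where $A$, $E_v$, $M_\ell$ and $X_i$ are concept names. It is acyclic and has
size $O(p^4)$. Let $\T_*$ result from $\T_\sigma$ by replacing each
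$\exists\sigma.M_\ell$ with a new concept name $G_\ell$, which is not in the
signature $\Sigma$ of the targets. Let $\Phi$ be the set of examples over
$\Sigma$ that $\T_*$ entails.

\begin{lemma}\label{lem:ac-mq}
For every example $\alpha$, at most $|\alpha|$ of the $2^p$ TBoxes
$\T_\sigma$ deviate on $\alpha$.
\end{lemma}
\begin{proof}
Let $C$ and $D$ be the two sides of $\alpha$, in either order. A downward
path of length $p$ in a tree is determined by its last node. So at most
$|\alpha|$ words label such a path in $C$ or $D$. Let $\sigma$ be any other
word. We show that $\T_\sigma\models C\sqsubseteq D$ iff
$\T_*\models C\sqsubseteq D$. The direction from right to left follows by
substituting $\exists\sigma.M_\ell$ for $G_\ell$.

For the converse, let $\I=\I_{C,\T_*}$. The names $M_\ell$ hold in $\I$ only
at nodes of $C$. Also $G_\ell^\I\subseteq X_0^\I$, because $G_\ell$ does not
occur in $C$ and is only ever added together with $X_0$. Obtain $\J$ from
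$\I$ by attaching, for every $\ell$ and every $d\in G_\ell^\I$, a new path
that starts at $d$ and spells $\sigma$. Its last node is labelled $M_\ell$,
and its other new nodes are unlabelled. No path that ends in a node of $C$
spells $\sigma$, so $(\exists\sigma.M_\ell)^\J=G_\ell^\I$. Hence
$\J\models\T_\sigma$.

If $\T_\sigma\models C\sqsubseteq D$, there is thus a root-preserving
homomorphism from $D$ to $\J$. No path of $D$ spells $\sigma$, so the image
avoids the last nodes of the new paths. The other new nodes are unlabelled.
Every $d\in G_\ell^\I$ satisfies $X_0$, and so has an outgoing path in $\I$
that spells $\sigma$. Redirecting the new paths to these paths gives a
homomorphism from $D$ to $\I$. Thus $\T_*\models C\sqsubseteq D$.
\end{proof}

For $K\subseteq V$ put $E_K=X_0\sqcap\bigsqcap_{v\in K}E_v$. We need some
models of $\T_*$. Given $\Gamma\subseteq\Lambda$, let $\J_\Gamma$ be the
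complete binary $\{r,s\}$-tree of depth $p$ with $X_i$ on level $i$. In
addition, its root satisfies $G_\ell$ if $\ell\in\Gamma$, it satisfies $E_v$
if all lines through $v$ are in $\Gamma$, and it satisfies $A$ if
$\Gamma=\Lambda$. Then $\J_\Gamma\models\T_*$. If $K$ is blocking, then
clearly $\T_*\models A\equiv E_K$. If $K$ misses a line $\ell$, then
$\J_{\Lambda\setminus\{\ell\}}$ refutes this equivalence.

\begin{lemma}\label{lem:ac-eq}
Every \EL TBox $\Hy$ over $\Sigma$ with fewer than $2^{p-1}$ CIs deviates on
a terminological axiom of size $O(p^2)$.
\end{lemma}
\begin{proof}
Suppose that $\Hy$ deviates on none of the following axioms: those of
$\T_{bin}$; the inclusions between two concept names; the equivalences
$A\equiv E_K$; and the CIs $A\sqsubseteq\exists t_1.\cdots\exists t_k.Y$,
where $1\leq k\leq p+1$ and $Y$ is a concept name or $\top$. We show that
$\Hy$ has at least $2^{p-1}$ CIs. First observe:
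\begin{enumerate}
\item[(i)] the names $Z$ with $\Hy\models A\sqsubseteq Z$ are exactly $A$,
$X_0$ and the $E_v$;
\item[(ii)] $\Hy\models E_K\sqsubseteq A$ iff $K$ is blocking;
\item[(iii)] if $\Hy\models A\sqsubseteq\exists t.D$, then
$\Hy\models X_0\sqsubseteq\exists t.D$.
\end{enumerate}
Point~(i) follows by considering $\J_\Lambda$. It gives
$\Hy\models A\sqsubseteq E_K$ for all $K$, and (ii) follows. For (iii), take
a path in $\exists t.D$ that starts at the root and spells $t_1\dots t_k$,
with $1\leq k\leq p+1$. Let $Y$ be $\top$ or a name in the label of its last
node. Then $\Hy$ entails $A\sqsubseteq\exists t_1.\cdots\exists t_k.Y$, and
hence so does $\T_*$. The model $\J_\Lambda$ shows that $k\leq p$ and
$Y\in\{\top,X_k\}$. So $\exists t.D$ has depth at most $p$ and no name other
than $X_k$ on level $k$. Therefore
$\T_{bin}\models X_0\sqsubseteq\exists t.D$, which gives (iii).

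Now let $K$ be blocking. Obtain $\I'$ from $\I=\I_{E_K,\Hy}$ by removing from
the root all concept names that are not conjuncts of $E_K$. By (ii), $\I'$
violates some CI $C\sqsubseteq D$ of $\Hy$. No edge enters the root, so the
change affects neither the concepts true at other nodes nor the existential
restrictions true at the root. Hence the root satisfies $C$ in $\I'$, and $D$
has a top-level conjunct $Z$ that is one of the removed names. In particular,
$\Hy$ entails $E_K\sqsubseteq C$, and so it entails $A\sqsubseteq C$ and
$A\sqsubseteq Z$. By (i), either $Z=A$ or $Z=E_u$ with $u\notin K$.

Let $K_C$ be the set of points $v$ such that $E_v$ is a top-level conjunct of
$C$. Then $K_C\subseteq K$. Every other top-level conjunct of $C$ is $\top$,
$X_0$, or an existential restriction to which (iii) applies. Thus
$\Hy\models E_{K_C}\sqsubseteq Z$. We claim that $|K_C|\geq p$.
\begin{itemize}
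\item Let $Z=A$. Then $K_C$ is blocking by (ii), so it meets each of $p$
parallel lines.
\item Let $Z=E_u$. Suppose that $K_C$ misses a line $\ell$ through $u$. Then
$\Hy\models E_{V\setminus\ell}\sqsubseteq E_u$. The set
$(V\setminus\ell)\cup\{u\}$ is blocking, so
$\Hy\models E_{V\setminus\ell}\sqsubseteq A$, contrary to (ii). So $K_C$
meets all $p+1$ lines through $u$. It does so in distinct points, as
$u\notin K_C$.
\end{itemize}
We have shown that every blocking set contains a set $K_C$ of at least $p$
points, where $C$ is a left-hand side in $\Hy$. A uniformly random subset of
$V$ is blocking with probability at least $1-(p^2+p)2^{-p}\geq1/2$. It
contains a given set of at least $p$ points with probability at most
$2^{-p}$. So $\Hy$ has at least $2^{p-1}$ CIs.
\end{proof}

\begin{theorem}\label{thm:acyclic}
Acyclic \EL TBoxes are not polynomial query learnable with membership and
equivalence queries, even if all counterexamples have the form
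$A\sqsubseteq C$ or $A\equiv C$. For all large primes $p$, every learning
algorithm can be forced to pose queries of total size greater than $2^{p/3}$
on a target of size $O(p^4)$, using such counterexamples of size $O(p^2)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:adversary} with $b=2^{p/3}$, $\delta=2^{-p}$ and
$\kappa=O(p^2)$. Points~1 and~2 follow from Lemmas~\ref{lem:ac-mq}
and~\ref{lem:ac-eq}, and the remaining conditions hold for large $p$.
\end{proof}

The theorem allows the learner arbitrary \EL queries. It therefore applies in
particular to learners whose membership queries are terminological axioms and
whose hypotheses are acyclic.

\section{Related Work}\label{sec:related}

\paragraph{Learning TBoxes from Inclusions.}
The closest work is \citep{KLOW18}; see \citep{Oza20} for a survey.
Theorems~\ref{thm:horn} and~\ref{thm:lite} strengthen its two DL-Lite
theorems, which give polynomial time only without inverse roles. The
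conference version \citep{KLOW14} stated a polynomial time bound for \Lite.
The journal version separates time from query complexity and lists that bound
as open, because of the subsumption tests. Our Lemmas~\ref{lem:tight}
and~\ref{lem:weight} adapt its embedding and growth arguments. The new
ingredients are the decomposition into several prime patterns and the
disjointness of their sources, which lets the learner absorb a piece without
knowing whether the hypothesis already entails it. Theorem~\ref{thm:acyclic}
implies the lower bound for \EL in \citep{KLOW18}.

\paragraph{Learning TBoxes from Other Examples.}
\citet{KOW16} and \citet{OPM20} use examples that consist of a data set and a
query answer. Such data may contain cycles, whereas Lemma~\ref{lem:fold}
concerns trees. So Theorem~\ref{thm:eli} makes no claim about those
protocols. \citet{FHL26} study when ontologies with and without inverse roles
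are determined by finitely many finite interpretations.

\paragraph{Learning Concepts and Queries.}
A single concept with inverse roles can be learned in polynomial time from
membership queries \citep{tCD22}, and \citet{FJL22} study this problem under
DL-Lite ontologies. \citet{FJL21} prove that \EL concepts are not polynomial
query learnable under a known $\mathcal{ELI}$ ontology, which may have
existential restrictions on both sides of its CIs. In Theorem~\ref{thm:eli}
the ontology itself is the target, and it is a monadic Datalog program with
tree-shaped rule bodies.

\paragraph{Learning Propositional Formulas.}
Our algorithms rest on the learnability of Horn formulas \citep{AFP92,FP93}.
The counting in Lemma~\ref{lem:eli-eq} is modelled on the lower bound of
\citet{Ang90} for learning monotone DNF with equivalence queries alone.
Monotone DNF becomes learnable once membership queries are added
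\citep{Ang88}. In our construction, the zigzag paths and the counter make
those queries uninformative.

\section{Conclusion}

Inverse roles have opposite effects on the two sides of an inclusion. In
\Lite and \Horn they make subsumption intractable, but learning stays
polynomial. In \ELIlhs subsumption stays tractable, but polynomial learning
becomes impossible. For acyclic \EL TBoxes, restricting the form of
counterexamples does not remove the lower bound.

Some questions remain. We do not know whether \ELIlhs becomes polynomial time
learnable when membership queries may contain cyclic data. The targets in
Theorem~\ref{thm:eli} are recursive and their signature grows with $n$, and
it would be interesting to know whether either feature is necessary. Finally,
we have not tried to optimise the exponent $1/4$ in the lower bounds.

\begin{thebibliography}{99}

\bibitem[Angluin(1988)]{Ang88}
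D.~Angluin. Queries and concept learning. \emph{Machine Learning},
2:319--342, 1988.

\bibitem[Angluin(1990)]{Ang90}
D.~Angluin. Negative results for equivalence queries. \emph{Machine
Learning}, 5:121--150, 1990.

\bibitem[Angluin et~al.(1992)]{AFP92}
D.~Angluin, M.~Frazier, and L.~Pitt. Learning conjunctions of Horn clauses.
\emph{Machine Learning}, 9:147--164, 1992.

\bibitem[ten Cate and Dalmau(2022)]{tCD22}
B.~ten Cate and V.~Dalmau. Conjunctive queries: Unique characterizations and
exact learnability. \emph{ACM Transactions on Database Systems}, 47(4), 2022.
arXiv:2008.06824.

\bibitem[Frazier and Pitt(1993)]{FP93}
M.~Frazier and L.~Pitt. Learning from entailment: An application to
propositional Horn sentences. In \emph{Proc.\ ICML}, 1993.

\bibitem[Funk et~al.(2021)]{FJL21}
M.~Funk, J.~C. Jung, and C.~Lutz. Actively learning concepts and conjunctive
queries under $\mathcal{EL}^r$-ontologies. In \emph{Proc.\ IJCAI}, 2021.
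arXiv:2105.08326.

\bibitem[Funk et~al.(2022)]{FJL22}
M.~Funk, J.~C. Jung, and C.~Lutz. Frontiers and exact learning of
$\mathcal{ELI}$ queries under DL-Lite ontologies. In \emph{Proc.\ IJCAI},
2022. arXiv:2204.14172.

\bibitem[Funk et~al.(2026)]{FHL26}
M.~Funk, S.~Hosemann, and C.~Lutz. Finite characterizability of
$\mathcal{EL}$ and $\mathcal{ELI}$ ontologies. arXiv:2612.17234, 2026.

\bibitem[Hellerstein et~al.(1996)]{HPRW96}
L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins. How many
queries are needed to learn? \emph{Journal of the ACM}, 43(5):840--862, 1996.

\bibitem[Kikot et~al.(2011)]{KKZ11}
S.~Kikot, R.~Kontchakov, and M.~Zakharyaschev. On (in)tractability of OBDA
with OWL~2~QL. In \emph{Proc.\ Description Logics}, 2011.

\bibitem[Konev et~al.(2014)]{KLOW14}
B.~Konev, C.~Lutz, A.~Ozaki, and F.~Wolter. Exact learning of lightweight
description logic ontologies. In \emph{Proc.\ KR}, 2014.

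\bibitem[Konev et~al.(2016)]{KOW16}
B.~Konev, A.~Ozaki, and F.~Wolter. A model for learning description logic
ontologies based on exact learning. In \emph{Proc.\ AAAI}, 2016.

\bibitem[Konev et~al.(2018)]{KLOW18}
B.~Konev, C.~Lutz, A.~Ozaki, and F.~Wolter. Exact learning of lightweight
description logic ontologies. \emph{Journal of Machine Learning Research},
18(201):1--63, 2018. arXiv:1709.07314.

\bibitem[Ozaki(2020)]{Oza20}
A.~Ozaki. On the complexity of learning description logic ontologies. In
\emph{Reasoning Web}, 2020. arXiv:2103.13694.

\bibitem[Ozaki et~al.(2020)]{OPM20}
A.~Ozaki, C.~Persia, and A.~Mazzullo. Learning query inseparable
$\mathcal{ELH}$ ontologies. In \emph{Proc.\ AAAI}, 2020. arXiv:1911.07229.

\end{thebibliography}

\end{document}
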